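\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathbb D}
\newcommand{\St}{\mathcal S}
\newcommand{\Win}{W^{\mathrm{in}}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\eps}{\varepsilon}

\title{A sharp threshold for dimension increase in almost every\\ contracting tanh network with an analytic drive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An echo state network is built by drawing its weights at random and feeding it a given signal. We determine, for Lebesgue almost every choice of weights, when such a network changes the dimension of the system that drives it. We treat tanh networks of any size whose recurrent matrix has norm less than one. The input is a fixed analytic observation of an analytic diffeomorphism with an ergodic measure, and the observed sequence is assumed to determine the state. Dimension refers to the invariant measure on the pullback attractor in the joint state space of drive and network, and is taken along stable manifolds if the drive has a zero exponent. Let $-\chi$ be the largest conditional Lyapunov exponent. We prove that the dimension is preserved if $\chi$ is at least the fastest contraction rate of the drive that carries entropy, and that it increases otherwise. When the entropy is at most $\chi$ we find its exact value, which is the Kaplan--Yorke value for SRB measures of surface maps. No conformality, domination or transversality is assumed. For hyperbolic measures and full-state inputs, we deduce a lower bound for the box-counting dimension of the set of reservoir states.
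\end{abstract}

\section{Introduction}

In reservoir computing, the internal weights of a recurrent neural network are drawn at random and only a readout is trained \cite{jaeger}. The resulting echo state networks (ESNs) can reconstruct chaotic attractors and some of their invariants \cite{pathak}. The usual explanation is that the driven network settles on a copy of the driving system \cite{hhd,gho}.

Fadera \cite{fadera} proposed to test this picture through the dimension of the pullback attractor. Theorem 3.4 of that paper states that, under the echo state property, the set of reservoir states has box-counting dimension at most that of the drive. The paper then asks for a lower bound, and for the range of hyperparameters in which an untrained reservoir reports the correct dimension. There is reason to expect a threshold. A slowly forgetting linear filter can raise dimension \cite{kmy,badii}, and related effects are seen in reservoirs \cite{carroll}. J.~D.~Hart \cite{jhart} found numerically that faithful reconstruction needs the network to contract faster than the drive. The quantitative form of these predictions rests on the Kaplan--Yorke conjecture.

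Rigorous dimension formulas are known for several drives with a one-dimensional response \cite{kmy,led,gh,dggj,rs}, and for affine iterated function systems \cite{lpz}. An ESN, however, is both nonlinear and non-conformal. For such systems, Feng and Simon \cite{fs} obtain the dimension at almost every parameter under a transversality condition. They verify it for sufficiently contracting conformal maps, dominated triangular maps and their products. Li, Pan, Tong and Xu \cite{lptx} treat planar systems that are either generic in the $C^r$ topology, or dominated and non-integrable. A fully connected ESN need have none of these structures. Genericity in a function space also says nothing about it, because the activation and the input are fixed and only finitely many weights are random.

Here we prove that the threshold exists for almost every choice of weights. The network is a tanh ESN with $\|W\|<1$, and the drive is analytic, with an ergodic measure and an input sequence that determines its state. We study the invariant measure on the pullback attractor in the extended state space of drive and network. Let $\chi$ be the slowest contraction rate of the network, and $\kappa_*$ the fastest contraction rate of the drive that carries entropy. Theorem \ref{thm:main} says that the dimension along stable manifolds is unchanged if $\chi\ge\kappa_*$ and strictly larger if $\chi<\kappa_*$. It gives the exact value whenever the entropy is at most $\chi$, and two-sided bounds otherwise. For a drive without zero exponents the same holds for the full dimension. For such drives with full-state input we also obtain a lower bound of the kind requested in \cite{fadera}. It shows that the upper bound stated there fails for almost every weight in an open set.

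As in Ledrappier's work on graphs \cite{led}, the task is to bound the entropy along strong stable manifolds. As in Hochman's work on analytic families \cite{hochman}, derivatives of high order in the parameter take the place of transversality. The difficulty is that, without domination, strong stable manifolds need not depend continuously on the weights. We show that at almost every weight they nevertheless behave analytically, up to time $n$, on a complex neighbourhood of radius $n^{-O(1)}$. An interpolation determinant in the style of Bombieri and Pila \cite{bp} carries any degeneracy of infinite order from this small neighbourhood to a linear network, where it is impossible. The restricted projection theorem of Gan, Guo and Wang \cite{ggw} then turns separation of finite order into a dimension estimate.

Section \ref{sec:back} describes the inputs, the networks and the facts we need from smooth ergodic theory. Section \ref{sec:dim} states the main theorem, reduces it to an entropy inequality (Section \ref{ssec:upper}), proves that inequality (Sections \ref{ssec:weights}--\ref{ssec:lower}) and draws consequences (Section \ref{ssec:cons}). Section \ref{sec:ex} gives examples, and Section \ref{sec:disc} lists what remains open.

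\section{Background}\label{sec:back}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\max}$ for the largest modulus of a matrix entry. The letters $K$ and $c$ denote large and small positive constants that may change from line to line. A measure $\sigma$ has \emph{exact dimension} $\dim\sigma$ if $\log\sigma(B(z,r))/\log r\to\dim\sigma$ as $r\to0$ for $\sigma$-almost every $z$. For a measurable partition $\eta$, the atom containing $z$ is $\eta(z)$, and $\Ent(\cdot\mid\eta)$ is conditional entropy.

\subsection{The space of input sequences}

\begin{definition}[Analytic drive]\label{def:drive}
Let $\Lambda$ be a compact subset of a real-analytic manifold $M$ of dimension $m$. An analytic drive consists of a real-analytic diffeomorphism $\phi$ between neighbourhoods of $\Lambda$ with $\phi(\Lambda)=\Lambda$, an ergodic invariant probability measure $\nu$ on $\Lambda$, and a real-analytic map $\omega$ from a neighbourhood of $\Lambda$ to $\R^{\Nin}$. We require that distinct points $p\in\Lambda$ produce distinct input sequences
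\[
\mathbf u[n]=\omega(\phi^np),\qquad n\in\Z .
\]
\end{definition}

The last requirement holds if the input is the full state, or if some delay map of $\omega$ is injective. No uniform hyperbolicity or mixing is assumed.

\subsection{Dynamics of the network and its pullback attractor}

We consider ESNs with $N$ units,
\begin{equation}\label{eq:esn}
\mathbf x[n+1]=\tanh\big(W\mathbf x[n]+\Win\mathbf u[n+1]\big),\qquad \|W\|<1 .
\end{equation}
A bias can be included by appending a constant to $\omega$. Each $p\in\Lambda$ determines a unique entire solution, and we write $H(p)$ for its value at time $0$. In the extended state space $M\times\R^N$, the pullback attractor is the graph of $H$. Its projection $\mathcal H=H(\Lambda)$ is the set of reservoir states. The graph carries the measure
\[
\mu=(\mathrm{id},H)_*\nu ,
\]
which is ergodic for the skew product $F(p,x)=(\phi p,\tanh(Wx+\Win\omega(\phi p)))$.

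We discard the null set where $\det W=0$, so that $F$ is a diffeomorphism onto its image. The Lyapunov exponents of $\mu$ are those of $\nu$ together with the conditional exponents $-\chi_1\ge\dots\ge-\chi_N$ of the derivative in $x$. We put
\[
\chi=\chi_1\ge-\log\|W\|>0 .
\]

It is useful to place \eqref{eq:esn} in one family with the linear networks. Let $T\subset\R^P$ be the convex open set of triples $t=(W,C,s)$ with $\|W\|<1$, $C\in\R^{N\times\Nin}$ and $s\in\R$. Define
\[
g_t(u,x)=s^{-1}\tanh\big(s(Wx+Cu)\big).
\]
This is analytic in all variables and equals $Wx+Cu$ at $s=0$. For $s\ne0$, the scaling $x\mapsto sx$ conjugates it to \eqref{eq:esn} with $\Win=sC$. By Fubini's theorem, it therefore suffices to prove our statements for almost every $t\in T$. We write $H_t$ and $\chi(t)$ when the parameter matters.

\begin{lemma}\label{lem:hol}
Let $T_0\subset T$ be compact. There are complex neighbourhoods $\mathsf T$ of $T_0$ and $\mathsf U$ of $\omega(\Lambda)$, a bounded convex open set $\mathsf X\subset\C^N$ and $\vartheta<1$ with the following properties. The map $g$ is holomorphic near the closure of $\mathsf T\times\mathsf U\times\mathsf X$, sends this set into a compact subset of $\mathsf X$, and satisfies $\|D_xg\|\le\vartheta$ there. Consequently $H_t(p)$ extends continuously to $\mathsf T\times\Lambda$ and is holomorphic in $t$.
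\end{lemma}

\begin{proof}
For real arguments, $\|D_xg\|\le\|W\|$ and $|g_t(u,x)|\le\|W\||x|+|Cu|$. Hence a large real ball is mapped into itself for all $t\in T_0$ and $u\in\omega(\Lambda)$. Let $\mathsf X$ be its complex $\delta$-neighbourhood. For small $\delta$ the map is a uniform contraction of $\mathsf X$ into a smaller neighbourhood of the ball. This persists for nearby complex $t$ and $u$. The map $H_t(p)$ is the uniform limit of the pullback iterates of $0$.
\end{proof}

\subsection{Partial entropies and dimensions}

Let $f$ be a $C^2$ diffeomorphism defined near a compact invariant set, and let $\sigma$ be an ergodic measure on that set. If $-\kappa_j$ are the distinct negative exponents, we call the $\kappa_j$ \emph{stable rates}. For $\lambda\ge0$ put
\[
\St^\lambda(z)=\Big\{z':\ \limsup_{n\to\infty}\tfrac1n\log\dist(f^nz,f^nz')<-\lambda\Big\}.
\]
The following standard facts hold for $\sigma$-almost every $z$. They involve $f$ only near the invariant set.

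\begin{description}
\item[P1] (Stable manifolds \cite{ruelle,bpbook}.) The leaf $\St^\lambda(z)$ is an immersed manifold tangent to the directions with rates greater than $\lambda$. It contains an embedded closed disc $\St^\lambda_{\rm loc}(z)$ around $z$, whose size varies subexponentially along orbits. Call $E\subset\St^\lambda(z)$ \emph{bounded} if $f^nE\subset\St^\lambda_{\rm loc}(f^nz)$ for all large $n$. This holds if and only if $\sup_{z'\in E}\dist(f^nz',f^nz)$ decays exponentially. The supremum is then $O(e^{-an})$ for every $a$ below the smallest rate exceeding $\lambda$. If $f$ is analytic, the theorem applies to its holomorphic extension. Thus the leaf extends near $z$ to a holomorphically embedded polydisc with the same uniform decay.

\item[P2] (Ledrappier and Young \cite{ly}.) There is a measurable partition $\eta$ of the invariant set such that $f\eta$ refines $\eta$, and $\eta(z)$ is a bounded subset of $\St^\lambda(z)$ containing a relative neighbourhood of $z$ in the leaf. We call such partitions \emph{adapted}. The \emph{partial entropy} $h_\sigma(\lambda)=\Ent(f\eta\mid\eta)$ does not depend on the adapted partition, and $h_\sigma(0)$ is the entropy of $\sigma$. There are \emph{partial dimensions} $\gamma_j$, between $0$ and the multiplicity of $\kappa_j$, such that
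\[
h_\sigma(\lambda)=\sum_{\kappa_j>\lambda}\gamma_j\kappa_j .
\]
For $\lambda=0$, the conditional measures on the atoms have exact dimension $\delta^s(\sigma)=\sum_j\gamma_j$, the \emph{stable dimension}.

\item[P3] Define $\delta^u$ in the same way from $f^{-1}$, and let $\delta^c$ be the multiplicity of the exponent $0$. The upper local dimension of $\sigma$ is at most $\delta^u+\delta^c+\delta^s$ \cite{ly}. We call $\sigma$ \emph{additive} if it has exact dimension equal to this sum. Every hyperbolic measure, meaning one with $\delta^c=0$, is additive \cite{bps}.
\end{description}

Since $\int_{\kappa}^\infty\kappa\lambda^{-2}d\lambda=1$, property \textbf{P2} gives
\begin{equation}\label{eq:int}
\delta^s(\sigma)=\int_0^\infty\big(h_\sigma(0)-h_\sigma(\lambda)\big)\frac{d\lambda}{\lambda^2}.
\end{equation}

\section{Dimension of the pullback attractor}\label{sec:dim}

From now on, $\kappa_j$ and $\gamma_j$ are the stable rates and partial dimensions of the drive. Let $\kappa_*$ be the largest $\kappa_j$ with $\gamma_j>0$, and put $\kappa_*=0$ if the entropy is zero.

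\begin{theorem}\label{thm:main}
Fix an analytic drive and $N\ge1$. For Lebesgue almost every $(W,\Win)$ with $\|W\|<1$,
\begin{equation}\label{eq:main}
\int_\chi^\infty\min\{h_\nu(\lambda),\chi\}\frac{d\lambda}{\lambda^2}
\ \le\ \delta^s(\mu)-\delta^s(\nu)\ \le\
\int_\chi^\infty h_\nu(\lambda)\frac{d\lambda}{\lambda^2}.
\end{equation}
Moreover, the following hold for these weights.
\begin{enumerate}
\item If $\chi\ge\kappa_*$ then $\delta^s(\mu)=\delta^s(\nu)$. If $\chi<\kappa_*$ then $\delta^s(\mu)>\delta^s(\nu)$.
\item If $h_\nu(\chi)\le\chi$, and in particular if the entropy of $\nu$ is at most $\chi$, then
\[
\delta^s(\mu)=\sum_j\gamma_j\max\Big\{1,\frac{\kappa_j}{\chi}\Big\}.
\]
\item If $\nu$ is additive, for example hyperbolic, then $\mu$ has exact dimension $\dim\nu+\delta^s(\mu)-\delta^s(\nu)$.
\end{enumerate}
\end{theorem}

The substance of the theorem is the following inequality. It says that the slowest direction of the network takes as much entropy from the faster directions as one dimension can hold.

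\begin{theorem}\label{thm:ent}
Fix an analytic drive and $N\ge1$. For Lebesgue almost every $(W,\Win)$ with $\|W\|<1$,
\[
h_\mu(\lambda)\le\max\{h_\nu(\lambda)-\chi,\,0\}\qquad\text{for all }\lambda\ge\chi .
\]
\end{theorem}

\subsection{Upper bound and reduction to the entropy inequality}\label{ssec:upper}

We identify $\Lambda$ with the graph of $H$, so that partitions for $F$ are partitions of $\Lambda$. Leaves of $F$ are written $\St_F^\lambda$. Bounded parts of them project into bounded parts of the leaves $\St^\lambda$ of $\phi$. Hence, if $\xi$ is adapted for $F$ and $\eta$ is adapted for $\phi$, then $\xi\vee\eta$ is adapted for $F$.

\begin{proof}[Proof of Theorem \ref{thm:main}, assuming Theorem \ref{thm:ent}]
Let $\lambda<\chi$. The leaf of $F$ through $(p,H(p))$ has the same dimension as $\St^\lambda(p)\times\R^N$, so the two agree near that point. Since $H$ is continuous, $\xi\vee\eta$ is adapted for both maps. Therefore $h_\mu(\lambda)=h_\nu(\lambda)$, and \eqref{eq:int} gives
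\[
\delta^s(\mu)-\delta^s(\nu)=\int_\chi^\infty\big(h_\nu(\lambda)-h_\mu(\lambda)\big)\frac{d\lambda}{\lambda^2}.
\]
The upper bound in \eqref{eq:main} follows from $h_\mu\ge0$, and the lower bound from Theorem \ref{thm:ent}. Statement 1 holds because $h_\nu(\lambda)>0$ exactly when $\lambda<\kappa_*$. In statement 2, both integrals equal $\sum_{\kappa_j>\chi}\gamma_j(\kappa_j/\chi-1)$.

For statement 3, note first that $\delta^c(\mu)=\delta^c(\nu)$. The local strong unstable leaves of $F$ project diffeomorphically to those of $\phi$. Their points over $\Lambda$ have bounded backward orbits, so they lie on the graph of $H$. The argument above then shows that the unstable partial entropies agree, whence $\delta^u(\mu)=\delta^u(\nu)$. Put $G=\delta^s(\mu)-\delta^s(\nu)$. By \textbf{P3}, the upper local dimension of $\mu$ is at most $\dim\nu+G$.

For the reverse bound, take a partition adapted for both maps at $\lambda=0$, with conditional measures $\nu_q$ and lifts $\mu_q$. Let $E$ be the set of $q$ such that
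\[
\nu_q(B(q,r))\ge r^{\delta^s(\nu)+\eps},\qquad \mu_q\big(B((q,H(q)),2r)\big)\le r^{\delta^s(\mu)-\eps}\qquad(r\le r_0).
\]
Its measure tends to $1$ as $r_0\to0$. Let $z=(p,H(p))$. On each atom meeting $E\cap B(z,r)$ we have $\mu_q(B(z,r))\le r^{G-2\eps}\nu_q(B(p,2r))$. Integration gives
\[
\mu(E\cap B(z,r))\le r^{G-2\eps}\nu(B(p,2r)).
\]
By the density theorem, the lower local dimension of $\mu$ is at least $\dim\nu+G-2\eps$ almost everywhere on $E$.
\end{proof}

\subsection{Dependence on the weights}\label{ssec:weights}

Until the end of Section \ref{ssec:lower}, fix a stable rate $\kappa$ of the drive. Let $\St(p)$ be the leaf tangent to all rates at least $\kappa$, and put
\[
T_\kappa=\{t\in T:\ \det W\ne0,\ \chi(t)<\kappa\}.
\]
Given $p\in\Lambda$, write $x_n(t)=H_t(\phi^np)$. For $0\le a\le b$, let $A_{a,b}(t)$ be the derivative of the state at time $b$ with respect to the state at time $a$ along this solution. Set
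\[
\rho_n=n^{-(P+7)},\qquad \D_n=\{\tau\in\C^P:\ \max_i|\tau_i|\le\rho_n\}.
\]

\begin{lemma}\label{lem:stable}
Let $p\in\Lambda$. For almost every $t\in T$ and all large $n$,
\[
\big\|\wedge^jA_{a,b}(t+\tau)-\wedge^jA_{a,b}(t)\big\|_{\max}\le\tfrac12\big\|\wedge^jA_{a,b}(t)\big\|_{\max}
\]
whenever $\tau\in\D_n$, $0\le a\le b\le2n$ and $1\le j\le N$.
\end{lemma}

\begin{proof}
Work in a small closed cube on which $\det W\ne0$. There the norms on the right are at least $e^{-Kn}$. By Lemma \ref{lem:hol}, the minors of $A_{a,b}$ are holomorphic and bounded by $1$ on a much larger polydisc. So each minor is within $e^{-Kn}/10$ of a polynomial of degree $O(n)$ on a fixed complex neighbourhood of the cube. There are $O(n^2)$ of these polynomials.

A nonzero polynomial $f$ of degree $d$ in one variable satisfies $|f'|\le R|f|$ at distance at least $d/R$ from its zeros. Applying this on coordinate lines, a polynomial of degree $O(n)$ in $P$ variables satisfies $\max_i|\partial_if|\le R|f|$ off a subset of the cube of measure $O(n^2/R)$. Take $R=n^{P+6}$, and apply this to the $O(n^P)$ partial derivatives of each of our polynomials. The excluded set has measure $O(n^{-2})$, so almost every $t$ avoids it for all large $n$.

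For such $t$ we have $|\partial^\beta f(t)|\le R^{|\beta|}|f(t)|$ for all multi-indices $\beta$. Taylor's formula gives $|f(t+\tau)-f(t)|\le(e^{P/n}-1)|f(t)|$ on $\D_n$, and the lemma follows.
\end{proof}

Call $(t,p)$ \emph{regular} if $t\in T_\kappa$, the conclusion of Lemma \ref{lem:stable} holds, and $p$ is typical both for \textbf{P1} and for Oseledets' theorem applied to $A(t)$. For almost every $t\in T_\kappa$, almost every $p$ gives a regular pair. Constants may now depend on this pair.

We use two consequences of Oseledets' theorem. Uniformly in $0\le a\le b$, and for every $\eps>0$,
\begin{align}
\log\|\wedge^jA_{a,b}(t)\|&=-(\chi_1+\dots+\chi_j)(b-a)+o(b),\label{eq:O1}\\
\|A_{a,b}(t)\|&\le K_\eps e^{(\chi+\eps)a}\|A_{0,b}(t)\|.\label{eq:O2}
\end{align}
The first is the usual tempered form of the theorem. For the second, split the space at time $a$ into the top Oseledets space and the sum of the others. The projections have norm $e^{o(a)}$. On the top space, $A_{a,b}=A_{0,b}A_{0,a}^{-1}$ and the inverse has norm $e^{\chi a+o(a)}$. On the other summand, $A_{a,b}$ has norm at most $Ke^{o(a)}e^{-(\chi+\eps/2)(b-a)}$ for small $\eps$, while $\|A_{0,b}\|\ge ce^{-(\chi+\eps/2)b}$.

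\begin{lemma}\label{lem:lin}
Let $(t,p)$ be regular, $\chi<\kappa'<\kappa$ and $K_0>0$. There are $c,K>0$ such that the following holds for all large $n$ and all $\tau\in\D_n$. Let $x_j(t+\tau)+y_j$, $j\ge0$, be an orbit of $g_{t+\tau}$ in $\mathsf X$, with inputs $v_j\in\mathsf U$ satisfying $|v_j-\omega(\phi^jp)|\le K_0e^{-\kappa'j}$. Then
\[
|y_b-A_{a,b}(t+\tau)y_a|\le Ke^{-ca}\|A_{0,b}(t)\|\qquad(0\le a\le b\le2n).
\]
In particular, $|y_b|\le K\|A_{0,b}(t)\|$.
\end{lemma}

\begin{proof}
We have $y_{j+1}=A_{j,j+1}(t+\tau)y_j+r_j$ with $|r_j|\le K(|y_j|^2+e^{-\kappa'j})$. Thus
\begin{equation}\label{eq:duh}
y_b-A_{a,b}(t+\tau)y_a=\sum_{a\le j<b}A_{j+1,b}(t+\tau)\,r_j .
\end{equation}
By Lemma \ref{lem:stable}, the norms of these matrices are comparable to their values at $t$. Uniform contraction gives $|y_j|\le Ke^{-\varrho j}$ for some $\varrho>0$. By \eqref{eq:O1} and \eqref{eq:duh} with $a=0$, such a bound for $j\le2n$ implies the same bound with any exponent below $\min\{2\varrho,\chi\}$. After finitely many steps we reach $\varrho=3\chi/4$. Then $|r_j|\le Ke^{-(\chi+2c)j}$ for some $c>0$. Insert this in \eqref{eq:duh} and use \eqref{eq:O2} with $\eps=c$.
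\end{proof}

For $q\in\Lambda\cap\St(p)$ define
\[
\Delta_n(t;q)=H_t(\phi^nq)-H_t(\phi^np),\qquad J_{k,n}(p,q)=\max_{|\beta|\le k}|\partial_t^\beta\Delta_n(t;q)|.
\]

\begin{definition}[Flat partner]
A point $q\in\Lambda\cap\St(p)$, $q\ne p$, is a flat partner of $p$ at $t$ if there is $\eps>0$ such that, for every $k$, $J_{k,n}(p,q)\le e^{-(\chi+\eps)n}$ for all large $n$.
\end{definition}

Informally, the two points lie on one strong stable manifold of $F$ to infinite order in the weights. The relation is preserved when $\phi$ is applied to both points.

\begin{lemma}\label{lem:flat}
Let $(t,p)$ be regular, and let $E\subset\Lambda\cap\St(p)$ be compact and bounded.
\begin{enumerate}
\item There are $c>0$ and $n_0$ such that every flat partner $q\in E$ satisfies
\begin{equation}\label{eq:flat}
|\Delta_n(t+\tau;q)|\le e^{-(\chi+c)n}\qquad(n\ge n_0,\ \tau\in\tfrac12\D_n).
\end{equation}
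\item If $E$ contains neither $p$ nor a flat partner, then for every $\eps>0$ there is $k$ such that $J_{k,n}(p,q)>e^{-(\chi+\eps)n}$ for all $q\in E$ and $n\ge k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\psi_n(\tau;q)=e^{\chi n}\Delta_n(t+\tau;q)$. By Lemma \ref{lem:lin}, $|\psi_n|\le e^{o(n)}$ on $\D_n$. All estimates below are uniform in $q\in E$.

\emph{Step 1.} We claim that for large $n$ and $n\le n'\le2n$ there are holomorphic functions $B_{n,n'}$ and $r_{n,n'}$ on $\D_n$ such that
\begin{equation}\label{eq:back}
\psi_n=B_{n,n'}\psi_{n'}+r_{n,n'},\qquad\|B_{n,n'}\|\le e^{o(n)},\qquad|r_{n,n'}|\le e^{-c_0n},
\end{equation}
for some $c_0>0$. Let $a=\lfloor n/2\rfloor$ and, evaluating at $t+\tau$, put
\[
V=e^{\chi(n-a)}A_{a,n},\qquad S=e^{\chi(n'-n)}A_{n,n'},\qquad R=SV .
\]
These have norm $e^{o(n)}$. Lemma \ref{lem:lin} gives $\psi_n=V\psi_a+O(e^{-cn})$ and $\psi_{n'}=R\psi_a+O(e^{-cn})$.

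Let $m_1$ be the multiplicity of $\chi$ among the $\chi_i$. Choose rows $I$ and columns $I'$ giving the largest $m_1\times m_1$ minor of $R$ at $\tau=0$. By \eqref{eq:O1} and Lemma \ref{lem:stable}, $|\det R_{II'}|\ge e^{-o(n)}$ throughout $\D_n$. Define $B_{n,n'}v=V_{\bullet I'}R_{II'}^{-1}v_I$. By the Schur complement formula, each entry of $V-B_{n,n'}R$ is zero or, up to sign, an $(m_1+1)$-minor of
\[
\begin{pmatrix}S_{I\bullet}\\ \mathrm{Id}\end{pmatrix}V
\]
divided by $\det R_{II'}$. Since $\|\wedge^{m_1+1}V\|\le e^{-cn}$, these entries are exponentially small. They vanish if $m_1=N$. This proves \eqref{eq:back}.

\emph{Step 2.} Suppose that for some $\eps>0$, along a sequence $k\to\infty$,
\begin{equation}\label{eq:seq}
q_k\to q\text{ in }E,\qquad l_k\to\infty,\qquad J_{k,l_k}(p,q_k)\le e^{-(\chi+\eps)l_k}.
\end{equation}
We show that $q$ satisfies \eqref{eq:flat}, with constants independent of $\eps$ and $q$. Fix a large $n$. Iterate \eqref{eq:back} for $q_k$ along the times $n,2n,4n,\dots$, shortening the last step so as to end at $l_k$. With the successive matrices and errors denoted by $B_i$ and $r_i$, we get
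\[
\psi_n=B_0\cdots B_{j-1}\psi_{l_k}+\sum_{i<j}B_0\cdots B_{i-1}r_i .
\]
The product $B_0\cdots B_{j-1}$ has norm $e^{o(l_k)}$ on $\D_{l_k}$. By Cauchy's estimates and \eqref{eq:seq}, each fixed Taylor coefficient of the first term tends to $0$ as $k\to\infty$.

The $i$th summand is at most $\exp(-c_02^in/2)$ on $\D_{2^in}$. Its coefficient of $\tau^\beta$ is therefore at most
\[
\exp(-c_02^in/2)\,2^{i(P+7)|\beta|}\rho_n^{-|\beta|}\le\exp(-c_02^in/4)\,\rho_n^{-|\beta|},
\]
provided $|\beta|\le c_1n$, where $c_1=c_0/(4(P+7))$. Sum over $i$ and let $k\to\infty$. The coefficients of $\psi_n(\cdot;q)$ with $|\beta|\le c_1n$ are then at most $2e^{-c_0n/4}\rho_n^{-|\beta|}$. The others are at most $e^{o(n)}\rho_n^{-|\beta|}$. Summing the Taylor series on $\frac12\D_n$ gives \eqref{eq:flat}.

\emph{Step 3.} A flat partner satisfies \eqref{eq:seq} with $q_k=q$, which proves statement 1. If the conclusion of statement 2 fails, compactness gives \eqref{eq:seq} for some $q\in E$. By \eqref{eq:flat} and Cauchy's estimates, $q$ is either $p$ or a flat partner.
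\end{proof}

\subsection{Comparison with linear networks}

\begin{proposition}\label{prop:noflat}
For almost every $t\in T_\kappa$, $\nu$-almost every $p$ has no flat partner at $t$.
\end{proposition}

\begin{proof}
Fix $t$ such that $(t,p)$ is regular for almost every $p$, and fix $\kappa'\in(\chi,\kappa)$. The flat pairs form a Borel set. So the set $Z$ of points with a flat partner is measurable, and a partner $q(p)$ can be chosen measurably. Suppose that $\nu(Z)>0$. Put $Q=(m+1)N$, so that $Q\ge2$.

\emph{Step 1: choice of linear networks.} For $\zeta\in(e^{-\kappa},1)$ and $\mathbf c\in\R^{\Nin}$, let
\[
G_p(\zeta,\mathbf c)=\sum_{l\in\Z}\zeta^l\big\langle\mathbf c,\ \omega(\phi^{-l}q(p))-\omega(\phi^{-l}p)\big\rangle .
\]
For almost every $p\in Z$ this converges to an analytic function. It is not identically zero, because the two input sequences differ. By Fubini's theorem, almost every choice of $(\zeta_i,\mathbf c_i)_{i\le Q}$ has $G_p(\zeta_i,\mathbf c_i)\ne0$ for all $i$ and almost every $p\in Z$. By the Borel--Cantelli lemma, almost every choice also satisfies
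\begin{equation}\label{eq:dioph}
\Big|\sum_i\beta_i\log\zeta_i\Big|\ge c|\beta|^{-Q}\qquad(\beta\in\Z^Q\setminus\{0\}).
\end{equation}
Fix such a choice and split it into $m+1$ groups of size $N$. Each group defines a linear network in $T$, with $s=0$, diagonal matrix $W=\mathrm{diag}(\zeta_i)$ and input rows $\mathbf c_i$. Let $\mathbf t_*\in T^{m+1}$ list these networks, and put $\mathbf t_0=(t,\dots,t)$.

There are a set $Z'\subset Z$ of positive measure and a constant $K$ such that, for $p\in Z'$ and $n\ge K$:
\begin{itemize}
\item the sums over $l\ge-n$ in $G_p(\zeta_i,\mathbf c_i)$ have modulus in $[K^{-1},K]$;
\item $\phi^nq(p)\in\St_{\rm loc}(\phi^np)$ and $\dist(\phi^nq(p),\phi^np)\le Ke^{-\kappa'n}$.
\end{itemize}
Fix $p$ such that $(t,p)$ is regular and the backward orbit of $p$ visits $Z'$ with frequency $\nu(Z')$.

\emph{Step 2: the determinant.} Let $d$ be a large integer, $D=d^Q$ and $L=d^{3Q+3}$. No constant below depends on $d$. There are at least $cL$ visits with times in $[L,2L]$. So we can choose
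\[
L\le l_1<\dots<l_D\le2L,\qquad l_{j+1}-l_j\ge d^{2Q+2},\qquad\phi^{-l_j}p\in Z'.
\]
The points $q_j=\phi^{l_j}q(\phi^{-l_j}p)$ are flat partners of $p$. They lie in $\St_{\rm loc}(p)$, within $Ke^{-\kappa'L}$ of $p$. For $\mathbf t=(t_1,\dots,t_{m+1})$ define
\[
Y_j(\mathbf t)=\big(H_{t_i}(q_j)-H_{t_i}(p)\big)_{i\le m+1}\in\C^Q,\qquad
\mathcal D(\mathbf t)=\det\big[Y_j(\mathbf t)^\beta\big],
\]
where $1\le j\le D$ and $\beta\in\{0,\dots,d-1\}^Q$. By Lemma \ref{lem:hol}, these functions are holomorphic on a fixed complex neighbourhood of the segment $[\mathbf t_0,\mathbf t_*]$. Contraction from time $-l_j$ to time $0$ gives, on that neighbourhood,
\begin{equation}\label{eq:triv}
|Y_j|\le Ke^{-cL},\qquad|\mathcal D|\le D!\,.
\end{equation}

\emph{Step 3: lower bound at the linear networks.} The $i$th coordinate of $Y_j(\mathbf t_*)$ is $\zeta_i^{l_j}$ times one of the partial sums from Step 1. The term of $\mathcal D(\mathbf t_*)$ given by a bijection $j\mapsto\beta(j)$ therefore has logarithmic modulus
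\[
\sum_jl_j\sum_i\beta_i(j)\log\zeta_i+O(d^{Q+1}).
\]
By \eqref{eq:dioph}, the inner sums are $cd^{-Q}$-separated. The double sum is largest when they increase with $j$. Any other bijection has an inversion, and undoing it raises the double sum by at least $cd^{Q+2}$. Since $\log D!=O(d^Q\log d)$, one term is more than twice as large as all the others together. Hence
\begin{equation}\label{eq:low}
\log|\mathcal D(\mathbf t_*)|\ge-KLDd .
\end{equation}

\emph{Step 4: upper bound near $\mathbf t_0$.} Put $n=LD^2$. Let $z\mapsto p(z)$ be the holomorphic parametrisation of the leaf from \textbf{P1}, with $p(0)=p$ and at most $m$ variables. Then $q_j=p(z_j)$ with $|z_j|\le Ke^{-cL}$. Choose a largest entry of $A_{0,n}(t)$, say in row $i_0$ and column $i_1$.

For $\tau\in\frac12\D_n$, start the network $g_{t+\tau}$ at $x_0(t+\tau)+y$ and feed it the inputs $\omega(\phi^jp(z))$, $j\ge1$. Let $\Gamma_\tau(z,y)$ be the $i_0$th coordinate of its deviation from $x_n(t+\tau)$ at time $n$, divided by $\|A_{0,n}(t)\|$. By Lemmas \ref{lem:stable} and \ref{lem:lin}, $\Gamma_\tau$ is holomorphic on a fixed polydisc, and
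\[
|\Gamma_\tau|\le K,\qquad\Gamma_\tau(0,0)=0,\qquad|\partial_{y_{i_1}}\Gamma_\tau(0,0)|\ge c .
\]
By Lemma \ref{lem:flat} with $E=\Lambda\cap\St_{\rm loc}(p)$, we have $|\Gamma_\tau(z_j,\Delta_0(t+\tau;q_j))|\le e^{-cn}$.

Let $y'$ be $y$ without its $i_1$th coordinate. The map $(z,y)\mapsto(z,y',\Gamma_\tau)$ has a holomorphic inverse near $0$, with radius and bounds independent of $n$ and $\tau$. So, up to an error $O(e^{-cn})$, the points $(z_j,\Delta_0(t+\tau;q_j))$ lie on a bounded holomorphic graph over $(z,y')$.

Apply this to each component of $\mathbf t\in\mathbf t_0+(\frac12\D_n)^{m+1}$. The variable $z$ is shared, so the total number of free variables is at most $m+(m+1)(N-1)=Q-1$. After restricting and rescaling them, we obtain a holomorphic map $\Psi$ between the unit polydiscs of $\C^{Q-1}$ and $\C^Q$, and points $w_j$, such that
\[
Y_j(\mathbf t)=\Psi(w_j)+O(e^{-cn}),\qquad|w_j|\le e^{-cL}.
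\]

Expand each $\Psi^\beta$ in its Taylor series, whose coefficients have modulus at most $1$. The Cauchy--Binet formula gives
\[
\big|\det[\Psi(w_j)^\beta]\big|\le(D!)^2\sum_{\mathcal B}\exp\Big(-cL\sum_{\iota\in\mathcal B}|\iota|\Big),
\]
where $\mathcal B$ runs over the sets of $D$ distinct multi-indices in $Q-1$ variables. Each such set has total degree at least $cD^{1+1/(Q-1)}$, and $\sum_{\mathcal B}2^{-\sum|\iota|}\le2^{QD}$. Replacing $\Psi(w_j)$ by $Y_j(\mathbf t)$ changes the determinant by at most $KdD\cdot D!\,e^{-cn}$. Since $n=LD^2$ and $D^{1/(Q-1)}=d^{1+1/(Q-1)}\le D$, we conclude that
\begin{equation}\label{eq:up}
\log|\mathcal D(\mathbf t)|\le-cLDd^{1+1/(Q-1)}\qquad\text{on }\ \mathbf t_0+(\tfrac12\D_n)^{m+1}.
\end{equation}

\emph{Step 5: comparison.} By \eqref{eq:triv}, the function $w\mapsto\mathcal D(\mathbf t_0+w(\mathbf t_*-\mathbf t_0))/D!$ is bounded by $1$ on a fixed rectangle around $[0,1]$ in $\C$. Estimate \eqref{eq:up} holds on a disc about $0$ of radius $c\rho_n\ge d^{-K}$. Map the rectangle conformally to the unit disc, fixing $0$, and apply Hadamard's three circles theorem. This gives
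\[
\log|\mathcal D(\mathbf t_*)|\le\log D!-\frac{c\,LDd^{1+1/(Q-1)}}{\log d},
\]
which contradicts \eqref{eq:low} for large $d$.
\end{proof}

\subsection{Lower bound for almost every choice of weights}\label{ssec:lower}

We use the following case of \cite[Theorem 2.1]{ggw}. Projection onto a tangent line of the moment curve is written here as evaluation of a polynomial.

\begin{theorem}[Gan, Guo and Wang]\label{thm:ggw}
Let $n\ge2$, $0<\alpha<1$ and $\eps'>0$. Let $\sigma$ be a finite nonzero measure on the unit ball of the real polynomials of degree less than $n$, with $\sigma(B(f,r))\le K_\sigma r^\alpha$ for all $f$ and $r$. For each $\theta$ in a $\delta$-net of $[-1,1]$, tile the space by slabs of width $\delta$ parallel to $\{f:f(\theta)=0\}$, and select some of them. If every point of the support of $\sigma$ lies in at least $\delta^{\eps'-1}$ selected slabs, then the number of selected slabs is at least
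\[
c(n,\alpha,\eps')\,\sigma(\R^n)\,K_\sigma^{-1}\,\delta^{-1-\alpha+10^{10n}\sqrt{\eps'}} .
\]
\end{theorem}

\begin{lemma}\label{lem:proj}
Fix $k\ge1$, $0<\alpha<1$ and $\eps>0$. Let $\sigma$ be a measure of mass at most $1$ on the unit ball of the polynomial maps $\R^P\to\R^N$ of degree at most $k$. Suppose $\sigma(B(f,r))\le\delta^{-\eps}r^\alpha$ for all $f$ and all $r\ge\delta$. Call a pair $(f,\tau)$, with $\tau\in[0,1]^P$, heavy if
\[
\sigma\{f':|f'(\tau)-f(\tau)|\le\delta\}>\delta^{\alpha-2\eps}.
\]
Then the $\sigma\otimes\mathrm{Leb}$ measure of the heavy pairs tends to $0$ as $\delta\to0$, uniformly in $\sigma$.
\end{lemma}

\begin{proof}
First let $P=N=1$. In this case we allow fixed constant factors in the radius of the support, in the hypothesis on balls and in the distance $\delta$. For each point $\theta$ of the net, select the slabs within $K\delta$ of some $f$ that is heavy at a parameter within $2\delta$ of $\theta$. Bounded enlargements of these slabs have mass greater than $\delta^{\alpha-2\eps}$ and bounded overlap. So at most $K\delta^{-1-\alpha+2\eps}$ slabs are selected in all.

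Suppose the heavy pairs have measure at least $c_0>0$. Then there is a compact set of mass at least $c_0/3$, each of whose points is heavy for a set of parameters of measure at least $c_0/2$. Restrict $\sigma$ to it and convolve with the uniform probability on a $\delta$-ball. The new measure has $K_\sigma\le K\delta^{-\eps}$, and each point of its support lies in at least $c\delta^{-1}$ selected slabs. Theorem \ref{thm:ggw} with small $\eps'$ requires at least $c\delta^{-1-\alpha+3\eps/2}$ slabs. This is impossible for small $\delta$.

In general, put $\ell(\theta)=(\theta,\theta^{k+1},\dots,\theta^{(k+1)^{P-1}})$, and for $v\in[-1,1]^P$ define
\[
(\mathcal L_vf)(\theta)=\sum_{i=1}^N\theta^{(i-1)(k+1)^P}f_i(v+\ell(\theta)).
\]
Distinct Taylor coefficients of $f$ at $v$ multiply distinct powers of $\theta$. So $\mathcal L_v$ is bi-Lipschitz onto its image, uniformly in $v$. If $(f,v+\ell(\theta))$ is heavy, then $(\mathcal L_vf,\theta)$ is heavy for $(\mathcal L_v)_*\sigma$, with distance $N\delta$. Apply the scalar case and integrate over $v$. This suffices, since $[-1,1]^P+\ell(\theta)$ contains $[0,1]^P$ for every $\theta\in[0,1]$.
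\end{proof}

Fix a partition $\eta$ adapted to $\St$, with conditional measures $\nu_p$, and let $h=\Ent(\phi\eta\mid\eta)$. None of these depends on the weights. Given $a>0$, let $\mathcal Y_n(t)$ be the partition of $\Lambda$ according to the grid cube of side $e^{-an}$ that contains $H_t(\phi^nq)$. Put
\[
\mathcal E_n(t)=\tfrac1n\Ent(\mathcal Y_n(t)\mid\eta).
\]
These Borel functions are bounded on compact subsets of $T$, uniformly in $n$.

\begin{proposition}\label{prop:ent}
Fix $a>0$. For almost every $t\in T_\kappa$ with $\chi(t)<a$,
\[
\limsup_{n\to\infty}\mathcal E_n(t)\ge\Theta(t):=\min\Big\{1,\frac h{\chi(t)}\Big\}\big(a-\chi(t)\big).
\]
\end{proposition}

\begin{proof}
We may assume $h>0$. Fix a typical $t$ and a small $\eps>0$.

\emph{Step 1: a bound on sets with close derivatives.} Let $Z_k$ be the set of $p$ such that
\[
J_{k,n}(p,q)>e^{-(\chi+\eps)n}\qquad\text{for all }n\ge k\text{ and }q\in\eta(p)\setminus(\phi\eta)(p).
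\]
The closure of $\eta(p)\setminus(\phi\eta)(p)$ is compact and bounded, and does not contain $p$. By Proposition \ref{prop:noflat} and Lemma \ref{lem:flat}, the sets $Z_k$ increase to a set of full measure. The function $I(p)=-\log\nu_p((\phi\eta)(p))$ has integral $h$. Choose $k$ with $\int_{Z_k}I\,d\nu>h-\eps$. Let $\mathcal G$ be the set of $q$ such that
\[
\sum_{j<l}(I\,1_{Z_k})(\phi^{-j}q)\ge(h-2\eps)l-K_1\qquad\text{for all }l\ge0 .
\]
By the ergodic theorem, $\nu(\mathcal G)\to1$ as $K_1\to\infty$.

Let $n\ge k$, and let $E\subset\eta(p)\cap\mathcal G$ satisfy $J_{k,n}(q,q')\le e^{-(\chi+\eps)(n+l)}$ for all $q,q'\in E$. We claim that
\begin{equation}\label{eq:tree}
\nu_p(E)\le e^{K_1-(h-2\eps)l}.
\end{equation}
The atoms of $\eta,\phi\eta,\dots,\phi^l\eta$ inside $\eta(p)$ form a tree, which is countable up to a null set. The step from $(\phi^j\eta)(q)$ to $(\phi^{j+1}\eta)(q)$ has conditional probability $\exp(-I(\phi^{-j}q))$. Suppose $q\in E$, $j<l$ and $\phi^{-j}q\in Z_k$. Then only one child of $(\phi^j\eta)(q)$ meets $E$. Indeed, a point $q'\in E$ in another child would satisfy
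\[
J_{k,n}(q,q')=J_{k,n+j}(\phi^{-j}q,\phi^{-j}q')>e^{-(\chi+\eps)(n+j)}.
\]
Define a new probability on the tree. At each vertex with exactly one child meeting $E$, give that child all the mass; elsewhere keep the old conditional probabilities. Each atom of level $l$ that meets $E$ gains a factor of at least $e^{(h-2\eps)l-K_1}$. The new masses sum to at most $1$, which proves \eqref{eq:tree}.

\emph{Step 2: passage to polynomials.} Let $0<b\le\eps/k$, and fix an integer $k'\ge\max\{k,(a+\eps)/b\}$. For typical $p$ and $q\in\eta(p)$, let $f_q$ be the Taylor polynomial of degree $k'$ of
\[
\tau\mapsto e^{(\chi-\eps)n}\Delta_n(t+e^{-bn}\tau;q).
\]
By Lemma \ref{lem:lin} and Cauchy's estimates on $\D_n$, for large $n$ all the $f_q$ lie in the unit ball, and the remainder on $[0,1]^P$ is at most $e^{-(a-\chi+\eps)n}$. Put $\delta=(N+2)e^{-(a-\chi+\eps)n}$. If $q,q'$ lie in one atom of $\mathcal Y_n(t+e^{-bn}\tau)$, then $|f_q(\tau)-f_{q'}(\tau)|\le\delta$.

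Let $\sigma$ be the image of $\nu_p|_{\mathcal G}$ under $q\mapsto f_q$. If $f_q$ and $f_{q'}$ lie in one ball of radius $r$, then $J_{k,n}(q,q')\le re^{-(\chi-3\eps)n}$, because $bk\le\eps$. Apply \eqref{eq:tree} with the largest $l$ such that $re^{4\eps n}\le e^{-(\chi+\eps)l}$. This yields
\[
\sigma(B(f,r))\le Ke^{4\eps n}r^\alpha,\qquad\alpha=\min\Big\{1-\eps,\frac{h-2\eps}{\chi+\eps}\Big\}.
\]
The bound is trivial when $re^{4\eps n}>1$.

Now apply Lemma \ref{lem:proj}, with $5\eps/(a-\chi+\eps)$ in place of $\eps$. Outside a set of pairs $(q,\tau)\in\mathcal G\times[0,1]^P$ of $\nu_p\otimes\mathrm{Leb}$ measure $o(1)$,
\[
\nu_p\big(\mathcal G\cap\mathcal Y_n(t+e^{-bn}\tau)(q)\big)\le Ke^{-\alpha(a-\chi)n+10\eps n}.
\]
Refining a partition by $\{\mathcal G,\mathcal G^c\}$ changes its entropy by at most $\log2$. Integrate over $p$ using Fatou's lemma, and then let $K_1\to\infty$. For all sufficiently small $b$ we obtain
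\begin{equation}\label{eq:avg}
\liminf_{n\to\infty}\int_{[0,1]^P}\mathcal E_n(t+e^{-bn}\tau)\,d\tau\ge\alpha(a-\chi)-10\eps .
\end{equation}
The right side tends to $\Theta(t)$ as $\eps\to0$.

\emph{Step 3: removing the average.} Suppose the proposition fails. Then there are $\eps_0>0$, a rational $b>0$ and a compact set $T_1$ of positive measure on which $\limsup\mathcal E_n\le\Theta-2\eps_0$, while the left side of \eqref{eq:avg} is at least $\Theta-\eps_0$. The $\mathcal E_n$ are uniformly bounded near $T_1$, and translation of $1_{T_1}$ is continuous in $L^1$. Hence
\[
\int_{T_1}\int_{[0,1]^P}\mathcal E_n(t+e^{-bn}\tau)\,d\tau\,dt-\int_{T_1}\mathcal E_n(t)\,dt\longrightarrow0 .
\]
Fatou's lemma, applied to each of the two integrals, gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
Fix $t$ for which Proposition \ref{prop:ent} holds for all rational $a$ and all stable rates $\kappa>\chi(t)$, and for which almost every pair $(t,p)$ is regular for those rates. Let $\lambda\ge\chi$. If the drive has no rate greater than $\lambda$, the leaves $\St_F^\lambda$ lie in the fibres $\{p\}\times\R^N$. Each meets the attractor in one point, so $h_\mu(\lambda)=0$.

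Otherwise let $\kappa$ be the smallest rate of the drive above $\lambda$. Then $\St=\St^\lambda$ and $h=h_\nu(\lambda)$. Choose $\xi$ adapted to $\St_F^\lambda$ and refining $\eta$. Choose a rational $a>\chi$ below the smallest stable rate of $\mu$ that exceeds $\lambda$, and put $l=\lceil(a-\chi)n/\chi\rceil$. We claim that
\begin{equation}\label{eq:three}
\Ent(\mathcal Y_n\mid\xi)=o(n),\qquad\Ent(\mathcal Y_n\mid\phi^l\eta)=o(n),\qquad\Ent(\phi^l\eta\mid\xi)\ge l\,h_\mu(\lambda)-o(n).
\end{equation}

By \textbf{P1} for $F$, the function $H\circ\phi^n$ varies by $O(e^{-an})$ on almost every atom of $\xi$. By Lemma \ref{lem:lin} and invariance of $\nu$, it varies by at most $e^{-\chi(n+l)+o(n)}\le e^{-an+o(n)}$ on $(\phi^l\eta)(p)$, with probability tending to $1$. Since $\mathcal Y_n$ has $e^{O(n)}$ atoms, the first two estimates follow.

For the third, the set $\eta(p)\cap\St_F^\lambda(p)$ shrinks exponentially under $F$, so it is bounded by \textbf{P1}. By recurrence, $\xi(\phi^jp)$ contains a relative leaf ball of fixed radius for infinitely many $j$. Hence this set lies in $(\phi^{-j}\xi)(p)$ for all large $j$. By invariance,
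\[
\xi(p)\cap(\phi^l\eta)(p)\subset(\phi^{l-j}\xi)(p)
\]
with a probability that tends to $1$ as $j\to\infty$, uniformly in $l$. For fixed $j$, the conditional measure of the right side given $\xi$ is $\exp(-l\,h_\mu(\lambda)+o(l))$, by the ergodic theorem. This proves \eqref{eq:three}.

The chain rule and \eqref{eq:three} now give
\begin{align*}
\Ent(\mathcal Y_n\mid\eta)&=\Ent(\phi^l\eta\mid\eta)+\Ent(\mathcal Y_n\mid\phi^l\eta)-\Ent(\phi^l\eta\mid\eta\vee\mathcal Y_n)\\
&\le lh+o(n)-\Ent(\phi^l\eta\mid\xi)+\Ent(\mathcal Y_n\mid\xi)\\
&\le l\big(h-h_\mu(\lambda)\big)+o(n).
\end{align*}
Comparison with Proposition \ref{prop:ent} yields $h-h_\mu(\lambda)\ge\min\{\chi,h\}$.
\end{proof}

\subsection{Consequences for ESNs}\label{ssec:cons}

We begin with the Kaplan--Yorke formula. For triangular networks the theorem can be applied one unit at a time, which removes the restriction on the entropy.

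\begin{corollary}\label{cor:ky}
Suppose the analytic drive has entropy $h$ and exactly one negative exponent $-\kappa$, counted with multiplicity. List $\kappa,\chi_1,\dots,\chi_N$ as $r_1\le\dots\le r_{N+1}$, and let $j\ge0$ be the largest index with $r_1+\dots+r_j\le h$. Then
\[
\delta^s(\mu)=j+\frac{h-r_1-\dots-r_j}{r_{j+1}}
\]
in each of the following cases:
\begin{enumerate}
\item for almost every $(W,\Win)$ with $\|W\|<1$ and $\chi\ge h$;
\item for almost every $\Win$ and almost every lower triangular $W$ with $|W_{ii}|<1$.
\end{enumerate}
If $\nu$ is also a hyperbolic SRB measure, then $\dim\mu$ equals the Kaplan--Yorke dimension of $F$.
\end{corollary}

\begin{proof}
We have $h\le\kappa$ by \textbf{P2}. Case 1 is statement 2 of Theorem \ref{thm:main}.

In case 2, the map $H$ is constructed one unit at a time. The drive together with the first $i-1$ units is again an analytic drive. Its observation consists of $\omega$ and the previous states of those units. Unit $i$ is a one-unit network driven by it, whose weights are the $i$th rows of $W$ and $\Win$. Theorem \ref{thm:ent}, together with the equality of partial entropies below $\chi$, gives by induction
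\[
h_\mu(\lambda)\le\max\Big\{h_\nu(\lambda)-\sum_{\chi_i\le\lambda}\chi_i,\ 0\Big\}=\max\Big\{h-\sum_{r_i\le\lambda}r_i,\ 0\Big\}.
\]
The reverse inequality holds because partial dimensions are at most multiplicities. The formula follows from \eqref{eq:int}. Fubini's theorem applies to the successive rows, since $\delta^s(\mu)$ is a limit of normalised conditional entropies of grid partitions and is therefore Borel in the weights.

For a hyperbolic SRB measure, $\delta^u$ is the number of positive exponents and $h$ is their sum. This gives the last assertion.
\end{proof}

The next two results concern the reservoir states alone.

\begin{corollary}\label{cor:symb}
Let the input be any stationary ergodic process with entropy $h$ and values in a finite set $\mathcal A\subset\R^{\Nin}$. For almost every $(W,\Win)$ with $\|W\|<1$, the law of $\mathbf x[0]$ has lower local dimension at least $\min\{1,h/\chi\}$ almost everywhere. If $h\le\chi$, it has exact dimension $h/\chi$.
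\end{corollary}

\begin{proof}
For a large integer $\kappa$, realise the shift on $\mathcal A^\Z$ as an affine horseshoe $\Lambda\subset\R^2$ with exponents $\pm\kappa$. Let $\omega$ be the locally constant function giving the current symbol. This is an analytic drive, and neither $\chi$ nor the law of $\mathbf x[0]$ depends on $\kappa$. For $\kappa>\chi$, Theorem \ref{thm:main} gives
\[
\min\{1,h/\chi\}\le\dim\mu\le h/\chi+h/\kappa .
\]
Projection does not increase local dimension. On the other hand, if $B\subset\R^N$ has positive probability, then
\[
\dim\mu\le\dim_H(\Lambda\times B)\le\dim_HB+2\kappa^{-1}\log|\mathcal A| .
\]
Let $\kappa\to\infty$.
\end{proof}

The number $h/\chi$ is the dimension of the law of the past inputs in the weighted metric $\sup_{n\ge0}e^{-\chi n}|\mathbf u[-n]-\mathbf v[-n]|$. So here the input dimension proposed in \cite{fadera} is exact, once the weighting sequence is set by the network.

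For general drives we use the nonlinear Loomis--Whitney inequality of Bennett and Bez \cite{bb}. Let $\pi_0,\dots,\pi_k$ be smooth submersions near $z$, and suppose the tangent space at $z$ is the direct sum of the kernels of their derivatives. Then, on a neighbourhood $O$ of $z$,
\begin{equation}\label{eq:lw}
\int_O\prod_{j=0}^k(f_j\circ\pi_j)^{1/k}\le K\prod_{j=0}^k\Big(\int f_j\Big)^{1/k}\qquad\text{for all }f_j\ge0 .
\end{equation}

\begin{corollary}\label{cor:box}
Suppose the analytic drive has an additive measure, $D\omega$ is injective on $\Lambda$, and $N\ge\Nin$. Put $k=\lfloor N/\Nin\rfloor+1$. For almost every $(W,\Win)$ with $\|W\|<1$, the lower box-counting dimension of the set of reservoir states satisfies
\[
\underline{\dim}_B\,\mathcal H\ \ge\ \Big(1-\frac1k\Big)\dim\mu\ \ge\ \Big(1-\frac1k\Big)\Big(\dim\nu+\int_\chi^\infty\min\{h_\nu(\lambda),\chi\}\frac{d\lambda}{\lambda^2}\Big).
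\]
\end{corollary}

\begin{proof}
For $0\le j<k$, let $\pi_j$ be the reservoir coordinate of $F^{-j}$. It maps the attractor onto $\mathcal H$. At $z=(p,H(p))$, the kernel of $D\pi_j$ is
\[
\Big\{\Big(v,\sum_{l<j}R_lv\Big):\ v\in T_pM\Big\}.
\]
Here $R_l$ is the derivative of $\mathbf x[0]$ with respect to $\mathbf u[-l]$, composed with $D(\omega\circ\phi^{-l})(p)$. These kernels are independent if $[R_0\,|\cdots|\,R_{k-2}]$ is injective.

That matrix is analytic in $t\in T$. At $s=0$ it is injective whenever the Kalman matrix $[C\,|\,WC\,|\cdots|\,W^{k-2}C]$ is. This happens when $C$ is the inclusion of the first $\Nin$ coordinates and $W$ is half the shift by $\Nin$ coordinates. Hence, for almost every $t$, the kernels are independent at $\mu$-almost every $z$.

Take such a $z$ in the support of $\mu$. In a chart, add a linear map $\pi_k$ whose kernel is a complement to their sum. Let $E$ be a small neighbourhood of $z$ in the attractor, and write $\mathcal N_r$ for covering numbers. Apply \eqref{eq:lw} to the indicator functions of the $Kr$-neighbourhoods of the sets $\pi_jE$. The powers of $r$ cancel, and
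\[
\mathcal N_r(E)^k\le K\prod_{j=0}^k\mathcal N_r(\pi_jE)\le K\,\mathcal N_r(\mathcal H)^k\,\mathcal N_r(E).
\]
If the complement is trivial, the same bound follows by omitting $\pi_k$. Since $\mu(E)>0$, we have $\underline{\dim}_BE\ge\dim\mu$. Theorem \ref{thm:main} completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

\paragraph{H\'enon maps.} Take a H\'enon map with a hyperbolic SRB measure \cite{by} and exponents $\lambda_+>0>-\kappa$. Use the first coordinate as input; two consecutive values determine the state. For almost every choice of weights with $\|W\|<1$ and $\chi\ge\lambda_+$,
\[
\dim\mu=1+\frac{\lambda_+}{\min\{\kappa,\chi\}} .
\]
The number of units enters only through $\chi$.

\paragraph{The cat map.} Embed the two-torus analytically as $U\subset\R^4$, and drive the network with the full state of the cat map. For Haar measure, $h=\kappa=\log\frac{3+\sqrt5}2$. When $\chi<\kappa$, Theorem \ref{thm:main} gives $\dim\mu\ge3-\chi/\kappa$ for almost every choice of weights. If $W$ is near $0.95\,\mathrm{Id}$ and $\Win$ is small, then $\chi<0.1$. For $N\ge12$ and almost all weights in this open set, Corollary \ref{cor:box} gives
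\[
\underline{\dim}_B\,\mathcal H>2.17>\dim_BU .
\]
These networks satisfy the hypotheses of \cite[Theorem 3.4]{fadera}, so that statement needs an extra assumption. Its proof chooses the weighting sequence from the Lipschitz constant of the drive alone, whereas the choice must also respect the rate at which the network forgets.

\paragraph{The Lorenz flow.} The experiments in \cite{fadera} sample this flow with step $0.01$. For full-state input and the SRB measure, our result concerns the stable dimension, since there is a zero exponent. The usual numerical values per step are $h\approx0.0091$ and $\kappa\approx0.146$. With these values, $\delta^s(\mu)$ stays at about $0.06$ until $e^{-\chi}\approx0.86$. It then equals $h/\chi$ and reaches $1$ at $e^{-\chi}\approx0.99$. So for a finely sampled flow the condition $h\le\chi$ excludes only networks with very long memory. The relevant quantity is $e^{-\chi}$, which can be much smaller than the norm $\|W\|$ varied in those experiments.

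\section{Discussions and conclusions}\label{sec:disc}

For an analytic drive and almost every contracting tanh network, the stable dimension of the invariant measure on the pullback attractor is preserved exactly when $\chi\ge\kappa_*$. The conclusion holds with probability one for any distribution of weights that has a density on $\{\|W\|<1\}$. The exceptional set may depend on the drive and its measure. Since $\chi$ can be computed from an untrained network, the criterion can be checked before a readout is fitted.

Three questions remain open. First, for a fully connected network with $h_\nu(\chi)>\chi$, we have proved only the bounds \eqref{eq:main}. We expect that
\[
\delta^s(\mu)-\delta^s(\nu)=\int_0^\infty\min\Big\{h_\nu(\lambda),\sum_{\chi_i\le\lambda}\chi_i\Big\}\frac{d\lambda}{\lambda^2}
\]
for almost all weights, as in the triangular case of Corollary \ref{cor:ky}. Our argument fills one direction of the network. To fill a second, one would have to condition on a partition that itself depends on the weights.

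Second, Corollary \ref{cor:box} loses a factor $1-1/k$ in passing from the extended state space to the reservoir states. The factor tends to $1$ as the network grows, but we do not know whether it can be removed for large finite $N$.

Third, analyticity of the drive is used for the determinant in Proposition \ref{prop:noflat}, and $\|W\|<1$ is used to continue $H_t$ to the linear networks. It would be interesting to treat smooth drives, and networks that contract only on average.

\end{document}
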